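# On the convergence rates compatible with bounded dynamic regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a known nonlinear system can approach the optimal steady state after each change of the cost function, if the dynamic regret must remain linear in the path length. The costs are $p$-th powers of the distance to a steady state from a compact set. For continuous systems that admit both a deadbeat feedback and an algorithm with bounded regret, we determine the worst-case rate in terms of the overshoot of the feedback. For overshoot $r^\alpha$, a finite settling time is attainable if $\alpha p\ge1$. Otherwise the rate $O(t^{-\alpha/(p(1-\alpha))})$ is attainable, and on some Lipschitz system $O$ cannot be replaced by $o$. We also give a cubic system with quadratic costs on which a summable $\mathcal{KL}$ bound and bounded regret are each achievable, but not together. For $1\le p\le2$, any prescribed rate is excluded in the same way by some smooth system. The lower bounds hold for all deterministic algorithms and any dwell time.

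## 1. INTRODUCTION

Controllers for time-varying and a priori unknown cost functions $L_t$ are commonly judged by one of two criteria. The first is the dynamic regret

$$\mathcal R_T=\sum_{t=0}^T \big(L_t(u_t,x_t)-L_t(\eta_t,\theta_t)\big)$$

with respect to the optimal steady states $(\eta_t,\theta_t)$. It is called bounded if it grows at most linearly in the path length of these steady states; see [2, 3] for related upper and lower bounds. The second criterion is asymptotic stability of the optimal steady state while the cost is constant.

Nonhoff and Müller [1] connected the two criteria, in each case under further assumptions. Bounded regret implies asymptotic stability [1, Theorem 1]. A summable $\mathcal{KL}$ bound is necessary for bounded regret if the costs grow at least linearly and convergence is suitably uniform [1, Proposition 1]. A summable bound is sufficient if it is linear in the initial error and the costs obey a dwell time [1, Theorem 2]. They ask whether the last two conditions can be merged into one. For linear systems with disturbances, Karapetyan et al. [4] obtain related implications, again with a summability condition.

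These results suggest that bounded regret is a matter of converging fast enough. They concern a given closed loop, however. The slow closed loop in [1, Example 1] is repaired by a faster controller, and the one following [1, Lemma 1] is excluded as pathological. This leaves open whether slow convergence can be unavoidable.

We show that bounded regret can *forbid* fast convergence, even on systems that can be steered to every optimal steady state in three or four steps. We also determine exactly how severe this conflict can be. Table 1 gives an overview.

| Systems | Cost exponent | Convergence under bounded regret | Result |
|---|---|---|---|
| continuous, overshoot $r^\alpha$ | $p\ge1/\alpha$ | finite settling time attainable | Theorem 1 |
| continuous, overshoot $r^\alpha$ | $1\le p<1/\alpha$ | $O(t^{-\alpha/(p(1-\alpha))})$ attainable, sharp in the worst case | Theorems 1, 2 |
| one cubic system | $p=2$ | no summable $\mathcal{KL}$ bound | Theorem 3 |
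| one smooth system for each rate $\sigma$ | $1\le p\le2$ | $\sigma(t)$ exceeded infinitely often | Theorem 4 |

*Table 1. All systems admit a deadbeat feedback and an algorithm with bounded regret. Rates are uniform in the sense of Definition 2. Theorems 1 and 2 also cover overshoots that are not powers.*

Conflicts between performance measures are known in online optimization, for example between regret and competitive ratio [5] and between regret and movement [6]. In model predictive control, quadratic costs can fail to yield stability when the linearization is not stabilizable [7, 8]. Our smooth systems share this feature, but our lower bounds apply to every algorithm. We are not aware of an earlier result in which bounded dynamic regret limits the speed of convergence.

Section 2 fixes the definitions, and Section 3 proves the upper bound and the three lower bounds. Section 4 lists what remains open. The lemmas are proved in the appendices.

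*Notation:* $\|\cdot\|$ is the Euclidean norm, $(s)_+=\max\{s,0\}$, and $\operatorname{sat}(s)=\min\{1,(s)_+\}$. The classes $\mathcal K_\infty$, $\mathcal L$ and $\mathcal{KL}$ are as in [1]. In particular, $\mathcal L$ consists of the nonincreasing sequences tending to zero. A function $\beta\in\mathcal{KL}$ is summable if $\sum_t\beta(r,t)<\infty$ for every $r$.

## 2. SETTING

Consider the system

$$x_{t+1}=f(x_t,u_t),\tag{1}$$

where $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ is continuous. Let $\mathcal Z$ be a compact set of steady states $\zeta=(\eta,\theta)$, so that $f(\theta,\eta)=\theta$. For a fixed $p\ge1$, the costs are

$$L_t(u,x)=\|(u,x)-\zeta_t\|^p,\qquad \zeta_t\in\mathcal Z .$$

An algorithm is any deterministic rule that computes $u_t$ from $x_0,\dots,x_t$ and $\zeta_0,\dots,\zeta_{t-1}$. No continuity or bound on its memory is required.

**Definition 1.** An algorithm has *bounded regret* if, for every $x_0$, there are $C,C_0>0$ such that

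$$\mathcal R_T\le C\sum_{t=1}^T\|\zeta_t-\zeta_{t-1}\|+C_0\tag{2}$$

for all $T$ and all $\zeta_0,\dots,\zeta_T\in\mathcal Z$. It has *weakly bounded regret* if there are one initial state $x_0$ and one integer $\varphi\ge1$ such that (2) holds for all sequences whose maximal constant blocks have length at least $\varphi$.

The first notion is that of [1, Definition 2]. Our lower bounds need only the second, so they persist under any dwell time $\varphi$.

**Definition 2.** The *recovery function* of an algorithm at $\zeta=(\eta,\theta)\in\mathcal Z$ is

$$E_\zeta(r,t)=\sup\|x_{s+\tau}-\theta\|.$$

The supremum is over all $\tau\ge t$, all closed-loop trajectories, and all $s\ge1$ such that $\|x_s-\theta\|\le r$ and $\zeta_i=\zeta$ for $i\ge s-1$. Let $E=\sup_\zeta E_\zeta$. The algorithm is *stabilizing* if $E$ is finite, $E(r,0)\to0$ as $r\to0$, and $E(r,t)\to0$ as $t\to\infty$ for every $r$.

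Any $\mathcal{KL}$ bound that is valid after each change to $\zeta$ dominates $E_\zeta$. Since nonincreasing summable sequences are $o(1/t)$, no such bound is summable if $\limsup_t tE_\zeta(r,t)>0$.

**Remark 1.** (Stability after each change) For a memoryless feedback, every $\mathcal{KL}$ bound for the closed loop with constant cost is valid after each change. For algorithms with memory, this is also how stability is used in the proof of [1, Theorem 2]. A requirement on constant cost sequences alone could be evaded by applying a deadbeat feedback until the first change and a different algorithm afterwards.

We consider systems that can converge as fast as one could wish. Call $\kappa\in\mathcal K_\infty$ a *gain* if $\kappa(r)\ge r$ for all $r$ and $\kappa(r)/r$ is nonincreasing on $(0,1]$.

**Assumption 1.** There are a gain $\kappa$, a constant $k\ge1$, an integer $\ell\ge1$, and state feedbacks $\pi_\zeta$, $\zeta\in\mathcal Z$, such that $u_t=\pi_\zeta(x_t)$ yields, for every $x_0$,

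$$\|(u_t,x_t)-\zeta\|\le k\,\kappa(\|x_0-\theta\|)\quad(t\ge0),\qquad x_t=\theta\quad(t\ge\ell).$$

The overshoot $\kappa$ and the cost exponent $p$ determine the function

$$\rho(\tau)=\sup\big\{\kappa(\delta):\ 0<\delta\le1,\ (\kappa(\delta)/\delta)^p\ge\tau\big\},\qquad\sup\emptyset=0,\tag{3}$$

which is nonincreasing and tends to zero. For $\kappa(r)=\max\{r^\alpha,r\}$ with $0<\alpha<1$, we have $\rho(\tau)=\tau^{-\alpha/(p(1-\alpha))}$ for $\tau\ge1$.

## 3. MAIN RESULTS

The constant $C_0$ in (2) can hide the cost of any single change. The following lemma removes it.

**Lemma 1.** *Suppose an algorithm has weakly bounded regret with constant $C$, and let $\zeta'=(\eta',\theta')\in\mathcal Z$.*

*(a) For each $\zeta\in\mathcal Z$, there is a trajectory of (1) with $x_0=\theta'$ such that*

$$\sum_{t=0}^\infty\|(u_t,x_t)-\zeta\|^p\le2C\|\zeta-\zeta'\|$$

*and $\|x_t-\theta\|\le E_\zeta(r,t)$ for all $t$ and all $r>\|\theta'-\theta\|$.*

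*(b) If $\varphi=1$, there is an algorithm $\mathcal A_{\zeta'}$ that, started at $x_0=\theta'$, satisfies*

$$\mathcal R_T\le C_1\sum_{t=0}^T\|\zeta_t-\zeta_{t-1}\|,\qquad\zeta_{-1}:=\zeta',\tag{4}$$

*for all sequences, with $C_1=2C$.*

The proof is in Appendix A.

### 3.1. An attainable rate

**Theorem 1.** *Let Assumption 1 hold.*

*(a) If $\limsup_{r\to0}\kappa(r)^p/r<\infty$, there is a stabilizing algorithm with bounded regret and $E(r,t)=0$ for all $r$ and all $t\ge4\ell$.*

*(b) Suppose some algorithm satisfies (2) for one initial state and all sequences. Then there are a stabilizing algorithm with bounded regret and a constant $K$ such that, for every $r>0$ and all sufficiently large $t$,*

$$E(r,t)\le K\rho(t/K).$$

The algorithm treats the observed path length as a budget and applies the deadbeat feedback as soon as the budget covers its cost. This is a variant of the rent-or-buy rule of competitive analysis [9].

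**Proof.** Let $\Delta=\max\{1,\operatorname{diam}\mathcal Z\}$. We first fix algorithms $\mathcal A_{\zeta'}$ satisfying (4) with a common $C_1\ge1$. In case (b), Lemma 1 provides them.

In case (a), let $\mathcal A_{\zeta'}$ work in blocks of $\ell$ steps. In each block it applies $\pi_\xi$, where $\xi$ is the latest steady state known at the start of the block, and $\xi=\zeta'$ in the first block. Each later block starts at the steady state used in the preceding one. Both $\kappa(r)^p$ and $r^p$ are bounded by a multiple of $r$ on $[0,\Delta]$. Hence the cost of a block is at most a constant times the variation of $\zeta_t$ over this block and the preceding one, which gives (4).

*The algorithm.* Fix any $\zeta_{-1}\in\mathcal Z$. Time is divided into epochs starting at $0=t_0<t_1<\cdots$. In epoch $i$, set

$$\xi_i=\zeta_{t_i-1},\qquad B^i_t=\sum_{\tau=t_i}^{t-1}\|\zeta_\tau-\zeta_{\tau-1}\| .$$

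Apply $\pi_{\xi_i}$ for $\ell$ steps, and then run $\mathcal A_{\xi_i}$ with its clock starting at $t_i+\ell$. The next epoch starts, interrupting either phase, at the first $t>t_i$ with

$$\kappa(\|x_t-\theta_{t-1}\|)^p\le B^i_t.\tag{5}$$

*Regret.* Let $P_i$ be the sum of $\|\zeta_\tau-\zeta_{\tau-1}\|$ over the times $\tau\le T$ in epoch $i$, and let $P_{-1}=\kappa(\|x_0-\theta_{-1}\|)^p$. By (4), the steps of $\mathcal A_{\xi_i}$ cost at most $C_1P_i$ in total. By Assumption 1 and (5), each of the at most $\ell$ steps of $\pi_{\xi_i}$ satisfies

$$\|(u_t,x_t)-\zeta_t\|\le kP_{i-1}^{1/p}+\min\{P_i,\Delta\}\le kP_{i-1}^{1/p}+\Delta P_i^{1/p}.$$

Taking $p$-th powers and summing over the epochs gives (2).

*Recovery.* Let $\zeta_\tau=\zeta$ for $\tau\ge s-1$, and let $\|x_s-\theta\|\le r$. An epoch starting at or after time $s$ has $\xi_i=\zeta$ and zero budget. From its start, the state therefore follows $\pi_\zeta$ to $\theta$ and stays there. If an epoch starts at $s$, the error is at most $k\kappa(r)$ and vanishes after $\ell$ steps.

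Otherwise, let $i$ be the epoch containing $s$, and put $b=(B^i_s)^{1/p}$ and $\delta=\kappa^{-1}(b)$. Since (5) fails at time $s$, we have $\delta<r$. The budget equals $b^p$ for the rest of the epoch. From time $s$ on, there are three consecutive phases, any of which may be empty.

1. The feedback $\pi_{\xi_i}$ acts for fewer than $\ell$ steps, with $\|x_t-\theta\|\le k\kappa(r+\Delta b)+\Delta b$.
2. The algorithm $\mathcal A_{\xi_i}$ acts at total cost at most $C_1b^p$, so $\|x_t-\theta\|\le C_1b$. At each of these steps (5) fails, so $\|x_t-\theta\|>\delta$. Hence there are no such steps if $b=0$, and at most $C_1(b/\delta)^p$ otherwise.
3. A new epoch starts and reaches $\theta$ within $\ell$ steps, with $\|x_t-\theta\|\le kb$.

As $b<\kappa(r)$, the function $E$ is finite and $E(r,0)\to0$ as $r\to0$. In case (a), the second phase lasts at most $2\ell$ steps, which proves the claim.

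In case (b), let $K=2\ell+k+C_1$. If $t\ge2\ell$ and $x_{s+t}\ne\theta$, then $\delta>0$ and

$$t\le K(\kappa(\delta)/\delta)^p,\qquad\|x_{s+t}-\theta\|\le K\kappa(\delta).$$

Since $\delta<r$, the first inequality forces $\delta\le1$ once $t$ exceeds a threshold depending on $r$. Then (3) gives $\kappa(\delta)\le\rho(t/K)$. $\square$

### 3.2. A matching lower bound

We now show that Theorem 1 is sharp for every gain and every $p$. In the system below, a change of steady state excites a second state $w$. This state decays slowly to a small positive value, and only a sufficiently large input can remove it. An early reset costs too much, so the reset must come late. The next lemma provides the decay.

**Lemma 2.** *Let $\kappa$ be a gain with $\limsup_{r\to0}\kappa(r)^p/r=\infty$. There are positive numbers $b_j,Q_j$, $j\ge1$, and a nondecreasing Lipschitz function $F:\mathbb R\to[0,1]$ with $F(w)\le|w|$, with the following properties. Write $\varepsilon_j=b_j^p$, $\delta_j=\kappa^{-1}(b_j)$, $w_{j,0}=Q_j$ and $w_{j,i+1}=F(w_{j,i})$.*

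*(i) $\varepsilon_1\le1$, $\varepsilon_{j+1}\le\varepsilon_j/2$, and $2Q_{j+1}\le\delta_j<Q_j\le\varepsilon_j/4$.*

*(ii) The sequence $(w_{j,i})_i$ decreases strictly until it reaches $\delta_j=F(\delta_j)$ at a finite index $n_j$, and $\sum_{i=0}^{n_j}w_{j,i}^p\le4^p\varepsilon_j$.*

*(iii) For every $M>0$, there are $c>0$ and integers $T_j\to\infty$ such that, for all large $j$, we have $b_j\ge2c\rho(T_j/c)$ and $\kappa(w_{j,i})\ge Mb_j$ for $i\le T_j$.*

The proof is in Appendix B. In all constructions below, $\mathcal Z$ consists of the steady states with zero input and state $(\vartheta,0,\dots,0)$, where $\vartheta$ ranges over a compact set $S\ni0$. We write $E_0$ for the recovery function at the origin.

**Theorem 2.** *Let $p\ge1$, and let $\kappa$ be a gain with $\limsup_{r\to0}\kappa(r)^p/r=\infty$. There are a globally Lipschitz system with three states and two inputs, and a countable compact set $S$, such that:*

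*(a) Assumption 1 holds with this gain and $k=\ell=3$.*

*(b) A memoryless stabilizing feedback has bounded regret.*

*(c) For every algorithm with weakly bounded regret, there is $c>0$ such that, for every $r>0$,*

$$E_0(r,t)\ge c\rho(t/c)\quad\text{for infinitely many }t.$$

**Proof.** Let $S=\{0,\varepsilon_1,\varepsilon_2,\dots\}$. Define $h(z)=\min\{Q_j,\operatorname{dist}(z,S)\}$ on $[\varepsilon_{j+1},\varepsilon_j]$ and $h=0$ elsewhere. This function is 1-Lipschitz. By Lemma 2(i), it equals $Q_j$ at the midpoint of the $j$-th interval. Let

$$H(z,u)=\max_{0\le\lambda\le1}h(z+\lambda u),\qquad\Lambda(\omega,v)=\omega\operatorname{sat}\Big(2-\frac{2|v|}{\kappa(\omega)}\Big)$$

for $0<\omega\le1$, and let $\Lambda(0,v)=0$. Thus $\Lambda(\omega,v)=\omega$ if $|v|\le\kappa(\omega)/2$, and $\Lambda(\omega,v)=0$ if $|v|\ge\kappa(\omega)$. With scalar inputs $u$ and $v$, the system is

$$z_{t+1}=z_t+u_t,\qquad w_{t+1}=\max\{\Lambda(F(w_t),v_t),\,H(z_t,u_t)\},\qquad a_{t+1}=v_t.$$

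A gain is locally Lipschitz on $(0,1]$, with $0\le\omega\kappa'(\omega)\le\kappa(\omega)$ almost everywhere. Hence the partial derivatives of $\Lambda$ are bounded by 3, and the system is Lipschitz.

*(a)* Apply $u=\vartheta-z$ and $v=\kappa(F(w))$, and let $r=\|x_0-\theta\|$. Since $h(\vartheta)=0$, we obtain $z_1=\vartheta$, $0\le w_1\le r$, $w_2=0$ and $x_3=\theta$. All five state and input errors are at most $\kappa(r)$ at all times.

*(b)* Apply $u_0=0$ and $u_t=\vartheta_{t-1}-z_t$ for $t\ge1$. Let $v_t=0$ if $w_t\in\bigcup_j(\delta_j,Q_j]$, and $v_t=\kappa(F(w_t))$ otherwise.

For $t\ge2$ we have $z_t=\vartheta_{t-2}\in[0,1]$, so the costs of $z$ and $u$ satisfy a bound of the form (2). For these $t$, $H(z_t,u_t)=0$ if $u_t=0$. Otherwise $H(z_t,u_t)=Q_j$ and $|u_t|\ge\varepsilon_j/2$, where $\varepsilon_j=\max\{z_t,z_{t+1}\}$.

Start an episode whenever $w_{t+1}=H(z_t,u_t)>0$ with $t\ge2$. Until the next episode, $w$ runs through an initial part of $w_{j,0},\dots,w_{j,n_j},0,0,\dots$. The input $v$ is nonzero at most once, when it equals $b_j$. The episode therefore contributes at most $(4^p+2)\varepsilon_j\le2(4^p+2)|u_t|$ to the sum of $|w|^p+|v|^p+|a|^p$. Before the first episode, $w_2$ is either reset at once or reaches some $\delta_j$ within $n_j$ steps and is then reset, which adds a bounded amount. This proves (2).

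For stability, let $s$ and $r$ be as in Definition 2. From time $s$ on, each state error is at most $\kappa(r)$, and $z_{s+1}=\vartheta$. Either $x_{s+3}=\theta$, or $w_{s+1}\in(\delta_j,Q_j]$ for some $j$. In the latter case, the error is at most $2b_j$ from time $s+2$ on and vanishes from time $s+n_j+3$ on. Since $b_j\to0$, we get $E(r,t)\to0$.

*(c)* Take $c$ and $T_j$ from Lemma 2(iii) with $M=2(2C)^{1/p}$. Let $j$ be large, so that in particular $\varepsilon_j<r$. Lemma 1(a) gives a trajectory from $(\varepsilon_j,0,0)$ to the origin with cost at most $2C\varepsilon_j$. Along it, $x_t\to0$ and $|v_t|\le Mb_j/2$.

The state $z$ must pass the midpoint of $[\varepsilon_{j+1},\varepsilon_j]$, so $w_s\ge Q_j$ at some time $s$. As long as $|v_t|\le\kappa(F(w_t))/2$, we have $w_{t+1}\ge F(w_t)$. By monotonicity of $F$, this gives $w_{s+i}\ge w_{j,i}\ge\delta_j$. Since $w_t\to0$, there is a first $i\ge0$ with

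$$|v_{s+i}|>\tfrac12\kappa(F(w_{s+i}))\ge\tfrac12\kappa(w_{j,i+1})\ge\tfrac12b_j.$$

It follows that $\kappa(w_{j,i+1})<Mb_j$, and hence $i+1>T_j$. Therefore

$$E_0(r,T_j)\ge|a_{s+i+1}|>b_j/2\ge c\rho(T_j/c).\qquad\square$$

**Remark 2.** (Consequences for the conditions in [1]) Let $p=1$, so that the costs meet the requirements of both [1, Proposition 1] and [1, Theorem 2].

First, a linear overshoot of states and inputs is the exact limit of the sufficient condition. For every gain with $\kappa(r)/r\to\infty$ as $r\to0$, we have $\rho>0$. Theorem 2 then gives a system on which no algorithm with a finite settling time has bounded regret, under any dwell time.

Second, for overshoot $r^\alpha$, bounded regret can always be combined with a summable recovery function if and only if $\alpha>1/2$. For $\alpha\le1/2$, the system of Theorem 2 admits memoryless stabilizing feedbacks with bounded regret, and none of them has a summable $\mathcal{KL}$ bound. The uniformity assumption in the necessary condition [1, Assumption 5] thus cannot be removed, even if the feedback may be redesigned.

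### 3.3. Smooth systems

The conflict does not depend on nonsmooth dynamics or on a countable set of steady states. From now on, $S=[0,1]$. Both constructions use a double integrator with a weak actuator, which must coast for a long time and then brake. The basic estimate is the following. If $y_{t+1}=y_t+g(a_t)$ and $y_t\to0$, then $|y_t|\le\sum_{\tau\ge t}|g(a_\tau)|$, so

$$\sum_{t=0}^\infty|y_t|\le\sum_{\tau=0}^\infty(\tau+1)|g(a_\tau)|.\tag{6}$$

In both constructions, the deadbeat feedback is a continuous function of $x-\theta$ that vanishes at zero, and the error dynamics do not depend on $\vartheta$. Its overshoot is thus a nondecreasing function of the initial error that tends to zero with it. Such a function has a concave majorant on $[0,1]$ that is continuous and zero at the origin. Hence Assumption 1 holds for some gain.

**Theorem 3.** *Let $p=2$ and consider*

$$z_{t+1}=z_t+y_t,\qquad y_{t+1}=y_t+a_t^3,\qquad a_{t+1}=u_t.$$

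*A continuous feedback reaches any steady state in $\mathcal Z$ in three steps, and there is a stabilizing algorithm with bounded regret. However, every algorithm with weakly bounded regret and constant $C$ satisfies*

$$\limsup_{t\to\infty}\,tE_0(r,t)\ge\frac1{2C}\qquad\text{for all }r>0.$$

*In particular, no such algorithm obeys a summable $\mathcal{KL}$ bound after each change.*

**Proof.** The system is linear in $(z,y,a^3,u^3)$, and $z_{t+3}=z_t+3y_t+2a_t^3+u_t^3$. The feedback $u^3=-(z-\vartheta+3y+2a^3)$ gives $z_t=\vartheta$ for $t\ge3$, and hence $y_t=a_t=0$ for $t\ge3$.

*Bounded regret.* By Theorem 1(b), it suffices to prove (2) for $x_0=0$. Let $d_s=\vartheta_s-\vartheta_{s-1}$, where $\vartheta_{-1}=0$ and the sequence is continued constantly after time $T$. For each $d_s\ne0$, put $N_s=\lceil|d_s|^{-1/2}\rceil$. Add $d_s/N_s$ to $u^3$ at time $s+1$, and add $-d_s/N_s$ at time $s+1+N_s$. Subadditivity of $|\cdot|^{2/3}$ gives

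$$\sum_ta_t^2=\sum_tu_t^2\le2\sum_s|d_s|.$$

The contributions of $d_s$ to $z_t-\vartheta_t$ and to $y_t$ are bounded by $|d_s|$ and vanish outside $I_s=\{s,\dots,s+N_s+2\}$. Both quantities are therefore bounded by $e_t=\sum_{s:\,t\in I_s}|d_s|$.

We have $|I_s|\le5|d_s|^{-1/2}$, so $t\in I_s$ implies $|d_s|\le25/(t-s+1)^2$. For any $d>0$, the terms of $e_t$ that do not exceed $d$ thus sum to at most

$$\sum_{i\ge1}\min\{d,25/i^2\}\le10\sqrt d.$$

Expanding $e_t^2$ and ordering each pair of terms by size yields

$$\sum_te_t^2\le20\sum_s|I_s|\,|d_s|^{3/2}\le100\sum_s|d_s|.$$

Hence $\mathcal R_T\le204\sum_s|d_s|$, which gives (2) since $|d_0|\le1$.

*Lower bound.* For $0<\varepsilon<\min\{r,1\}$, Lemma 1(a) gives a trajectory from $(\varepsilon,0,0)$ with $x_t\to0$ and $\sum_ta_t^2\le2C\varepsilon$. By (6),

$$\varepsilon\le\sum_t|y_t|\le\sum_\tau(\tau+1)|a_\tau|^3\le2C\varepsilon\,\sup_\tau\,(\tau+1)|a_\tau|.$$

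For each $0<c<1/(2C)$, there is therefore a $\tau$ with $(\tau+1)E_0(r,\tau)\ge(\tau+1)|a_\tau|\ge c$. Since $|a_\tau|\le\sqrt{2C\varepsilon}$, this $\tau$ tends to infinity as $\varepsilon\to0$. $\square$

To pass from $1/t$ to an arbitrary rate, we replace the cubic actuator by a flat one.

**Lemma 3.** *Let $\sigma\in\mathcal L$ and $\gamma_j=10^{-10^j}$. There is an even $C^\infty$ function $\psi$, nondecreasing on $[0,\infty)$, such that:*

*(i) $0<\psi(a)\le a^2$ for $a\ne0$.*

*(ii) $\psi(\sigma(t))\le(t+1)^{-2}$ for all $t\ge0$.*

*(iii) $\psi$ equals a constant $\psi_j$ on $[\gamma_j^3,\gamma_j^{1/3}]$ for each $j\ge1$.*

The proof is in Appendix C.

**Theorem 4.** *Let $\sigma\in\mathcal L$, take $\psi$ from Lemma 3, and let $g(a)=a\psi(a)^3$. Consider the $C^\infty$ system*

$$z_{t+1}=z_t+u_t,\quad q_{t+1}=q_t+y_t+\psi(u_t)^2,\quad y_{t+1}=y_t+g(a_t),\quad a_{t+1}=v_t,$$

*and any $p\in[1,2]$. A continuous feedback reaches any steady state in $\mathcal Z$ in four steps, and there is a stabilizing algorithm with bounded regret. However, every algorithm with weakly bounded regret satisfies, for every $r>0$,*

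$$E_0(r,t)>\sigma(t)\quad\text{for infinitely many }t.$$

**Proof.** The function $g$ is an odd homeomorphism of $\mathbb R$. Apply $u=\vartheta-z$ and $g(v)=-(q+3y+2g(a))$. Then $u_t=0$ for $t\ge1$, and $x_4=\theta$ follows as in Theorem 3.

*Bounded regret.* Again it suffices to consider $x_0=0$. Define $d_s$ as before, and apply $u_0=0$ and $u_{s+1}=d_s$. Then $z_t=\vartheta_{t-2}$ for $t\ge1$. For each $d_s\ne0$, put

$$N_s=\Big\lceil\frac1{|d_s|\psi(d_s)}\Big\rceil.$$

Add $-\psi(d_s)^2/N_s$ to $g(v)$ at time $s+1$, and add the opposite amount at time $s+1+N_s$. These amounts are at most $g(|d_s|)$ in modulus. Since $g(a)/a$ is nondecreasing for $a>0$, the inverse $g^{-1}$ is subadditive on $[0,\infty)$. Hence $\sum_t|a_t|=\sum_t|v_t|\le2\sum_s|d_s|$.

The contributions of $d_s$ to $q_t$, $y_t$, $g(a_t)$ and $g(v_t)$ are bounded by $\psi(d_s)^2$. They vanish unless

$$1\le t-s\le N_s+2\le\frac4{|d_s|\psi(d_s)}\le4\psi(d_s)^{-3/2}.$$

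By Lemma 3(i), both $\sum_t|q_t|$ and $\sum_t|y_t|$ are therefore at most $4\sum_s|d_s|$. This proves (2) for $p=1$. The same display bounds each contribution by $(4/(t-s))^{4/3}$, which is summable over $s<t$. All states and inputs are thus bounded independently of the cost sequence, and (2) follows for $p>1$.

*Lower bound.* Let $\varepsilon=\gamma_j$, with $j$ so large that $\varepsilon<r$, $16C\varepsilon\le1$ and $\sqrt{2C\varepsilon}\le\varepsilon^{1/3}$. Lemma 1(a) gives a trajectory from $(\varepsilon,0,0,0)$ to the origin with cost at most $2C\varepsilon<1$. Since $p\le2$, the sum of the squares of all its states and inputs is also at most $2C\varepsilon$.

The state $z$ falls below $\varepsilon/2$ within $8C/\varepsilon$ steps, so some input satisfies $|u_t|\ge\varepsilon^2/(16C)\ge\varepsilon^3$. Since $q_0=0$ and $q_t\to0$, we obtain

$$\psi_j^2\le\sum_t\psi(u_t)^2\le\sum_t|y_t|.$$

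On the other hand, $|a_\tau|\le\varepsilon^{1/3}$ for all $\tau$, so $\psi(a_\tau)\le\psi_j$. With Lemma 3(i), this gives $|g(a_\tau)|\le\psi_j^2a_\tau^2\psi(a_\tau)^{1/2}$. Now (6) yields

$$1\le2C\varepsilon\,\sup_\tau\,(\tau+1)\psi(a_\tau)^{1/2}.$$

Hence some $\tau$ satisfies $\psi(a_\tau)>(\tau+1)^{-2}\ge\psi(\sigma(\tau))$, and so $E_0(r,\tau)\ge|a_\tau|>\sigma(\tau)$. Finally, $\tau+1>1/|a_\tau|\ge\gamma_j^{-1/3}$, which tends to infinity with $j$. $\square$

**Remark 3.** (The benchmark in hindsight) In Theorems 2–4, some algorithm has bounded regret, and therefore so does the optimal trajectory in hindsight. By the argument of [1, Remark 1], the lower bounds remain valid, with other constants, when regret is measured against that trajectory.

## 4. CONCLUSION

For continuous systems that admit a deadbeat feedback and bounded regret, the function $\rho$ gives the worst-case price of bounded regret whenever $\kappa(r)^p/r$ is unbounded near zero. In the remaining case there is no price. A summable $\mathcal{KL}$ bound can be incompatible with bounded regret already for a cubic system with quadratic costs, and for smooth systems no rate can be guaranteed. Thus no prescribed decay rate is necessary or sufficient for bounded regret without further hypotheses, such as those made in [1].

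Our lower bounds concern rates that are uniform over a neighborhood of the steady state, as $\mathcal{KL}$ bounds are, and they hold along a sequence of times. Individual trajectories may still settle in finite time. The system attaining $\rho$ is only Lipschitz. We have not determined the worst rate among smooth systems with a prescribed overshoot, nor the exact best rate for the system of Theorem 3.

## Appendix A. Proof of Lemma 1

The argument resembles the construction of storage functions in dissipativity theory [10]. Run the given algorithm from the initial state in Definition 1. Call a finite sequence in $\mathcal Z$ *admissible* if its maximal constant blocks have length at least $\varphi$.

For an admissible sequence $V$, let $G(V)$ be its regret minus $C$ times its path length. Let $\Phi(\zeta)$ be the supremum of $G(V)$ over the admissible sequences ending in $\zeta$. Then $0\le\Phi\le C_0$. Appending $\varphi$ copies of $\zeta'$ shows that

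$$\Phi(\zeta)\le\Phi(\zeta')+C\|\zeta-\zeta'\|.\tag{7}$$

Choose admissible sequences $V_i$ ending in $\zeta'$ with $G(V_i)\ge\Phi(\zeta')-1/i$. For an admissible continuation $W=(\omega_0,\dots,\omega_T)$, put $P(W)=\sum_{t=0}^T\|\omega_t-\omega_{t-1}\|$, where $\omega_{-1}=\zeta'$. Let $J_i(W)$ be the cost incurred during $W$ when it follows $V_i$. By (7),

$$G(V_i)+J_i(W)-CP(W)\le\Phi(\omega_T)\le\Phi(\zeta')+CP(W),$$

and therefore

$$J_i(W)\le2CP(W)+1/i.\tag{8}$$

The first input-state pair after $V_i$ does not depend on $W$. Taking $W$ constant and equal to $\zeta'$ in (8) shows that this pair converges to $\zeta'$.

For each fixed $W$, (8) also bounds all inputs during $W$ uniformly in $i$. Take their limits along one free ultrafilter on the indices $i$, the same for all $W$. The limiting input at step $t$ depends only on $\omega_0,\dots,\omega_{t-1}$. By continuity of $f$, the states converge to the trajectory generated by the limiting inputs from $\theta'$. By (8), its cost is at most $2CP(W)$. If $\varphi=1$, every $W$ is admissible, which proves (b).

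For (a), take $W=(\zeta,\dots,\zeta)$ of arbitrarily large length. The limiting trajectory has $(u_0,x_0)=\zeta'$, so $x_1=\theta'$. For large $i$, the state after the first $\zeta$ is thus within distance $r$ of $\theta$, and Definition 2 applies at that time. Passing to the limit gives $\|x_{1+t}-\theta\|\le E_\zeta(r,t)$. Deleting the first step yields the required trajectory. $\square$

## Appendix B. Proof of Lemma 2

We choose numbers $D_j\in(0,1]$ recursively and set

$$b_j=2^{-j}\kappa(D_j),\qquad\delta_{j,\nu}=\kappa^{-1}(2^\nu b_j)\quad(0\le\nu\le j).$$

Thus $\delta_{j,0}=\delta_j$ and $\delta_{j,j}=D_j$. By hypothesis, $D_j$ can be taken arbitrarily small subject to $\kappa(D_j)^p\ge2^{jp+3}D_j$, that is, $\varepsilon_j\ge8D_j$. Take it so small that $\varepsilon_j\le1$ and, for $j\ge2$, also $\varepsilon_j\le\varepsilon_{j-1}/2$ and $4D_j\le\delta_{j-1}$.

Since $\kappa(\delta/2)\ge\kappa(\delta)/2$ on $(0,1]$, we have $\delta_{j,\nu-1}\le\delta_{j,\nu}/2$. Hence $Q_j:=\sum_{\nu=0}^j\delta_{j,\nu}\le2D_j$, and (i) follows.

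Define

$$n_{j,\nu}=\big\lceil(2^{-\nu}b_j/\delta_{j,\nu})^p\big\rceil,\qquad w_{j,i}=\delta_j+\sum_{\nu=1}^j\delta_{j,\nu}\Big(1-\frac i{n_{j,\nu}}\Big)_+ .$$

This sequence is convex in $i$. It decreases strictly from $Q_j$ until it reaches $\delta_j$ at $n_j:=n_{j,1}$, and is constant afterwards.

Let $F$ interpolate the values $F(w_{j,i})=w_{j,i+1}$ linearly, vanish on $(-\infty,0]$, and be constant on $[Q_1,\infty)$. Its slopes lie in $[0,1]$ on $[\delta_j,Q_j]$ by convexity, and in $[0,2]$ on $[Q_{j+1},\delta_j]$ by (i). Thus $F$ is nondecreasing and Lipschitz, with $0\le F(w)\le\min\{|w|,1\}$.

We have $\delta_j(n_j+1)^{1/p}\le\delta_{j,1}n_{j,1}^{1/p}$. Minkowski's inequality therefore gives

$$\Big(\sum_{i=0}^{n_j}w_{j,i}^p\Big)^{1/p}\le2\sum_{\nu=1}^j\delta_{j,\nu}n_{j,\nu}^{1/p}\le2\sum_{\nu=1}^j(2^{-\nu}b_j+\delta_{j,\nu})\le4b_j,$$

where we used $Q_j\le\varepsilon_j\le b_j$. This proves (ii).

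For (iii), fix $\nu\ge1$ with $2^{\nu-1}\ge M$, and put $T_j=\lfloor n_{j,\nu}/2\rfloor$ for $j\ge\nu$. For $i\le T_j$ we have $w_{j,i}\ge\delta_{j,\nu}/2$, so $\kappa(w_{j,i})\ge2^{\nu-1}b_j\ge Mb_j$. Moreover,

$$4^{\nu p}n_{j,\nu}\ge\Big(\frac{\kappa(\delta_{j,\nu})}{\delta_{j,\nu}}\Big)^p\ge\Big(\frac{\kappa(D_j)}{D_j}\Big)^p\ge2^{jp+3}.$$

Hence $T_j\to\infty$, and $n_{j,\nu}\le3T_j$ for large $j$. With $c=4^{-\nu p-1}$, it follows that $(\kappa(\delta_{j,\nu})/\delta_{j,\nu})^p<T_j/c$. Since $\kappa(\delta)/\delta$ is nonincreasing, (3) gives

$$\rho(T_j/c)\le\kappa(\delta_{j,\nu})=2^\nu b_j\le b_j/(2c).\qquad\square$$

## Appendix C. Proof of Lemma 3

Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,1/2]$ and $\chi=1$ on $[1,\infty)$. Put

$$\psi(a)=\sum_{j\ge0}c_j\,\chi(|a|/\gamma_j^3).$$

Choose each $c_j>0$ small enough to meet three conditions:

- The $j$-th term and its derivatives up to order $j$ are bounded by $2^{-j}$.
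- $c_j\le2^{-j-3}\gamma_j^6$.
- $c_j\le2^{-j-1}(t+1)^{-2}$ for each of the finitely many $t$ with $\sigma(t)>\gamma_j^3/2$.

The first condition makes $\psi$ smooth. It is even, nondecreasing on $[0,\infty)$, and positive away from zero. The $j$-th term vanishes for $|a|\le\gamma_j^3/2$, so the second condition bounds it by $2^{-j-1}a^2$, which gives (i). The third condition gives (ii).

For $j\ge1$, every term is constant on $[\gamma_j^3,\gamma_{j-1}^3/2]$. Since $\gamma_j^{1/3}=\gamma_{j-1}^{10/3}\le\gamma_{j-1}^3/2$, this proves (iii). $\square$
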